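# Private Multi-Sampling with and without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private (DP) sampler turns $n$ sensitive records from an unknown distribution into synthetic records with nearly the same distribution. The cost of one synthetic record is well understood. For a batch of $m$ records, however, the known bounds leave polynomial gaps even on a finite alphabet. Cheu and Nayak asked whether approximate DP is needed to improve on $m$ separate runs of a single-sampler, and what can be gained by allowing dependent outputs. We answer both questions for distributions on $k$ symbols. For all $k,m,\varepsilon,\delta$ and every error $\alpha\le 1/100$, we determine the sample complexity of all three versions of the problem up to universal constants. Under pure DP with $\varepsilon\le1$, an accurate i.i.d. batch costs $\Theta(m^2k/(\alpha\varepsilon))$ records, while an equally accurate dependent batch costs $\Theta(mk/(\alpha\varepsilon))$. We also prove a direct-sum theorem for every class that can be sampled under pure DP: as $\varepsilon\to0$, separate runs are within a factor of two of the best way to produce i.i.d. outputs.

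## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) is the usual formal guarantee for analyses of personal data. It asks that replacing one record have little effect on the distribution of whatever is released. Synthetic data is an especially convenient thing to release, because analysts can pass it to the tools they already use.

Synthetic data is usually produced by learning a distribution privately and then drawing from it. Raskhodnikova et al. (2021) showed that the learning step can be wasteful. They defined a *private sampler*, which reads $n$ i.i.d. records from $p$ and outputs one record whose law is within total variation distance $\alpha$ of $p$. For distributions on $k$ symbols, they proved that $\Theta(k/(\alpha\varepsilon))$ records are necessary and sufficient. They also raised the problem of generating several records.

Cheu and Nayak (2024) formalized this problem. A *weak* multi-sampler returns $m$ i.i.d. records, each with law $\alpha$-close to $p$. A *strong* multi-sampler returns $m$ i.i.d. records whose joint law is $\alpha$-close to $p^{\otimes m}$. Under pure DP, their method runs a single-sampler on $m$ disjoint blocks. This takes $O(mk/(\alpha\varepsilon))$ records for the weak task and $O(m^2k/(\alpha\varepsilon))$ for the strong task. Under approximate DP, they saved a factor of about $m$ by shuffling. Their lower bound for the strong task was $\Omega(\sqrt m\,k/(\alpha\varepsilon))$, and they left three questions open.

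- **Q1.** Is approximate DP necessary for this saving?
- **Q2.** Can the factor $m$ be avoided in weak multi-sampling of Gaussians?
- **Q3.** What is the sample complexity if the outputs may be dependent and only their joint law must be accurate?

Moayedi et al. (2026) recently answered Q2 and Q3 for Gaussians under approximate DP, and Asoodeh (2026) studied Q3 in the local model. We settle Q1, Q3 for finite alphabets, and the pure-DP case of Q2.

**Main Contributions.** Our results are as follows.

- We determine the sample complexity of weak, strong and dependent multi-sampling on $k$ symbols up to universal constants, for all privacy parameters (Theorem 1). The answer to Q1 is yes. Under pure DP with $\varepsilon\le1$, allowing dependence saves a factor of order $m$, which answers Q3.
- We show that one algorithm, with two choices of noise, attains all these bounds (Theorem 2).
- We show that a class can be sampled under pure DP at every accuracy if and only if it is totally bounded (Proposition 1). For every such class we prove a direct-sum theorem (Theorem 3). In particular, the answer to Q2 is no under pure DP.
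- When $m\le n<2m$, we show that a pure-DP curator who must produce i.i.d. outputs has exactly the power of subsampling followed by a local randomizer (Theorem 4).

### 1.1 Related Work

After Raskhodnikova et al. (2021), single-samplers were developed for Gaussian and product distributions by Ghazi et al. (2023), and for unbounded Gaussians by Iverson et al. (2025). For $m$ outputs on $k$ symbols and $\varepsilon\le 1$, the best approximate-DP upper bounds were those of Cheu and Nayak (2024):

$$O\Big(m+\frac{k\log(1/\delta)}{\alpha\varepsilon^2}\Big)\ \text{ (weak)},\qquad O\Big(\frac{mk\log(1/\delta)}{\alpha\varepsilon^2}\Big)\ \text{ (strong)}.$$

Theorem 1 improves both. Moayedi et al. (2026) generate $m$ i.i.d. Gaussian records from $\widetilde O(m+d\sqrt m/\varepsilon)$ inputs under approximate DP. In their setting, dependence saves at most logarithmic factors.

In the local model, the sampler receives the distribution itself (Husain et al., 2020; Park et al., 2024). Asoodeh (2026) separates dependent from independent multi-samplers in this model. There, an independent sampler is by definition a repeated single-sampler, and events of the form $A^m$ show that each run has budget $\varepsilon/m$. We use such events too. In the central model, however, the outputs need to be independent only after averaging over the input. They may share records, and they may be dependent on every fixed dataset.

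Several of our tools have earlier sources. Lemma 1 sharpens a bound of Karwa and Vadhan (2018). Our hard instances have one heavy symbol, as in Raskhodnikova et al. (2021), and we average over them as in Assouad's method. Our i.i.d. mechanism is the shuffled randomized response of Cheu and Nayak. What is new is its tight analysis, which builds on the privacy blanket of Balle et al. (2019). Murakami et al. (2025) combine subsampling with geometric numbers of dummy records for frequency estimation, and our dependent mechanism is a fixed-size version of that idea.

Finally, Balcer and Cheu (2020) show that a single-message shuffle protocol with pure DP has a locally private randomizer. Theorem 4 reaches a similar conclusion without assuming that the mechanism is such a protocol. It uses the classical fact that the mean of a statistic of $n$ observations is a polynomial of degree at most $n$ in their distribution (Halmos, 1946).

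### 1.2 Notation

We write $[k]=\{1,\dots,k\}$ and let $\Delta_k$ be the set of distributions on $[k]$. The unit vector $e_a$ also denotes the point mass at $a$. For a vector of counts $z$, we put $|z|=\sum_a z_a$. Total variation distance is $\mathsf{TV}$, and logarithms are natural. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

A mechanism $\mathsf M$ is a Markov kernel from $\mathcal X^n$ to $\mathcal X^m$. Its output law is $\mathsf M_x$ on a fixed dataset $x$, and $\mathsf M_p$ on a dataset drawn from $p^{\otimes n}$.

## 2 Preliminaries

This section gives the definitions and the known results that we use.

### 2.1 Differential Privacy

Two datasets are *neighbors* if they differ in one entry.

**Definition 1.** A mechanism is $(\varepsilon,\delta)$-DP if $\mathsf M_x(E)\le e^\varepsilon\mathsf M_{x'}(E)+\delta$ for all neighbors $x,x'$ and all events $E$. The case $\delta=0$ is called $\varepsilon$-DP, or pure DP. A stochastic matrix $\mathsf K$ is $\varepsilon$-LDP if $\mathsf K_{ay}\le e^\varepsilon\mathsf K_{by}$ for all $a,b,y$.

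Throughout, $\varepsilon\ge0$ and $\delta\in[0,1]$ are not both zero, and

$$\theta=e^\varepsilon-1+\delta,\qquad \rho=\delta/\theta\in[0,1],\qquad \ell=\log(e/\rho).$$

When $\delta=0$, we read $1/\rho$ and $\ell$ as $+\infty$.

**Fact 1** (Subsampling; Balle et al., 2018). Let $\mathsf M$ be $\varepsilon$-DP on $n$ records. Running it on $n$ records drawn without replacement from $N\ge n$ records is $\varepsilon'$-DP, where $e^{\varepsilon'}=1+\frac nN(e^\varepsilon-1)$.

**Fact 2** (Hypothesis selection; Bun et al., 2019). Let $\mathcal H$ be a finite set of distributions, let $0<\eta<1/2$, and let $p$ be within distance $\eta$ of $\mathcal H$. An $\varepsilon$-DP algorithm using $O\big(\log(|\mathcal H|/\eta)(\eta^{-2}+(\eta\varepsilon)^{-1})\big)$ records from $p$ returns, with probability at least $1-\eta$, a member of $\mathcal H$ within $4\eta$ of $p$.

### 2.2 Private Multi-Samplers

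**Definition 2** (Cheu and Nayak, 2024). A mechanism $\mathsf M$ is a *weak*, *strong* or *joint* $(m,\alpha)$-sampler for a class $\mathcal P$ if the corresponding condition holds for every $p\in\mathcal P$.

- *Weak:* $\mathsf M_p=\hat p^{\otimes m}$ for some $\hat p$ with $\mathsf{TV}(\hat p,p)\le\alpha$.
- *Strong:* $\mathsf M_p=\hat p^{\otimes m}$ for some $\hat p$ with $\mathsf{TV}(\hat p^{\otimes m},p^{\otimes m})\le\alpha$.
- *Joint:* $\mathsf{TV}(\mathsf M_p,p^{\otimes m})\le\alpha$.

Cheu and Nayak call the third task "qualitatively weak" multi-sampling. For $m=1$ the three conditions coincide and define a *single-sampler* with error $\alpha$.

### 2.3 Bennett's Function

Let $h(u)=(1+u)\log(1+u)-u$ for $u\ge0$. This function is convex and increasing, with $h(0)=0$ and $h(u)\ge u^2/(2+u)$. Its inverse $\psi$, extended by $\psi(\infty)=\infty$, satisfies

$$\psi(z)\asymp\sqrt z+\frac z{\log(e+z)},\qquad \psi(cz)\le c\,\psi(z)\quad\text{for }c\ge1.\tag{1}$$

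Let $D$ be a sum of independent mean-zero variables bounded by $1$, with total variance $\sigma^2$. Bennett's inequality states that $\Pr[D\ge s]\le\exp(-\sigma^2h(s/\sigma^2))$. For this and the Efron–Stein inequality, see Boucheron et al. (2013).

## 3 Main Results: Optimal Multi-Samplers

Let $n^{\rm weak}$, $n^{\rm strong}$ and $n^{\rm joint}$ be the least numbers of records for which an $(\varepsilon,\delta)$-DP $(m,\alpha)$-sampler of each kind exists. The following informal example suggests why they differ.

*Example 1.* Suppose that a rare symbol has probability $\beta$, and that the sampler must respond when this probability doubles. Doubling it changes about $n\beta$ input records. Under pure DP, the probability of any output event can then grow by a factor of about $e^{\varepsilon n\beta}$. If the outputs are i.i.d., the probability that all of them equal the rare symbol grows by $2^m$. This forces $n\gtrsim m/(\varepsilon\beta)$. That event is so unlikely that approximate DP can ignore it, and so can a joint sampler.

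### 3.1 Optimal Sample Complexity

For $\lambda>0$, define

$$G(\lambda)=\min\Big\{\frac1\rho,\ \frac m\lambda,\ \psi\Big(\frac\ell\lambda\Big)\Big\}.$$

**Theorem 1 (Optimal Sample Complexity).** *Let $\mathcal P=\Delta_k$ with $k\ge2$, and let $m\ge1$ and $0<\alpha\le1/100$. For all privacy parameters,*

$$n^{\rm weak}\asymp m+\frac m\theta\,G\Big(\frac{m\alpha}k\Big),\qquad n^{\rm strong}\asymp m+\frac m\theta\,G\Big(\frac\alpha k\Big),\qquad n^{\rm joint}\asymp m+\frac m\theta\min\Big\{\frac1\rho,\frac k\alpha\Big\}.$$

The formulas simplify in the usual range of privacy parameters.

**Corollary 1.** *Suppose also that $0<\varepsilon\le1$. Up to universal constants, the sample complexities are as follows, with $\ell\asymp\log(\varepsilon/\delta)$ in the last column.*

| Task | $\delta=0$ | $0<\delta\le\varepsilon\alpha/k$ |
|---|---|---|
| Weak | $\dfrac{mk}{\alpha\varepsilon}$ | $m+\dfrac1\varepsilon\min\Big\{\dfrac{mk}\alpha,\ \sqrt{\dfrac{mk\ell}\alpha}+\dfrac{k\ell}{\alpha\log(e+k\ell/(m\alpha))}\Big\}$ |
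| Strong | $\dfrac{m^2k}{\alpha\varepsilon}$ | $\dfrac{mk}{\alpha\varepsilon}\min\Big\{m,\ \dfrac\ell{\log(k\ell/\alpha)}\Big\}$ |
| Joint | $\dfrac{mk}{\alpha\varepsilon}$ | $\dfrac{mk}{\alpha\varepsilon}$ |

For strong sampling under pure DP, this raises the known lower bound by a factor of $m^{3/2}$. The last row shows that exact independence is responsible for the gap between pure and approximate DP.

### 3.2 Optimal Mechanisms

The optimal mechanisms mix real records with dummy records. They differ only in the distribution $\pi$ of the dummy counts, which is supported on $\mathcal Z=\{z\in\mathbb Z_{\ge0}^k:|z|\le m\}$.

> **Algorithm 1.** *Input:* a dataset $x\in[k]^n$ with $n\ge2m$, and a distribution $\pi$ on $\mathcal Z$.
>
> **Step 1.** Draw $Z\sim\pi$.
>
> **Step 2.** Select $m-|Z|$ records of $x$ uniformly without replacement.
>
> **Step 3.** Add $Z_a$ copies of each symbol $a\in[k]$.
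>
> **Step 4.** Return the resulting $m$ records in uniformly random order.

We use a multinomial distribution and a truncated geometric distribution:

$$\pi^{\rm mul}_\gamma(z)=\frac{m!}{(m-|z|)!\prod_az_a!}\Big(\frac\gamma k\Big)^{|z|}(1-\gamma)^{m-|z|},\qquad \pi^{\rm geo}(z)\propto\Big(\frac\alpha k\Big)^{|z|}.$$

**Theorem 2 (Optimal Mechanisms).** *Let $n\ge2m$ and $\alpha,\gamma\in(0,1)$.*

*(a) With $\pi^{\rm mul}_\gamma$, Algorithm 1 is a weak $(m,\gamma)$-sampler and a strong $(m,m\gamma)$-sampler for $\Delta_k$. It is $(\varepsilon,\delta)$-DP if $n\ge\frac{8m}\theta G(m\gamma/k)$.*

*(b) With $\pi^{\rm geo}$, Algorithm 1 is a joint $(m,\alpha)$-sampler for $\Delta_k$. It is $(\varepsilon,\delta)$-DP if $n\ge\frac{2m}\theta\min\{1/\rho,k/\alpha\}$.*

### 3.3 Arbitrary Classes

We now take $\delta=0$ and let $\mathcal P$ be a class on any measurable space. We first identify the classes that can be sampled at all.

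**Proposition 1.** *A class has a pure-DP single-sampler with error $\alpha$ for every $\alpha>0$ if and only if it is totally bounded in total variation.*

For such a class, let $n_1(\alpha,\varepsilon)$ be the sample complexity of $\varepsilon$-DP single-sampling. We define the privacy cost of one sample as

$$\Lambda(\alpha)=\inf_{\varepsilon>0}\,(e^\varepsilon-1)\,n_1(\alpha,\varepsilon).$$

**Theorem 3 (Direct Sum).** *Let $\mathcal P$ be totally bounded. Then $\Lambda(\alpha)=\lim_{\varepsilon\to0}\varepsilon\,n_1(\alpha,\varepsilon)$. Moreover, for all $m\ge1$, $\varepsilon>0$ and $0<\alpha<\alpha'$,*

$$\frac{m\,\Lambda(\alpha')}{2(e^\varepsilon-1)}\ \le\ n^{\rm weak}\ \le\ m\,n_1(\alpha,\varepsilon).$$

As $\varepsilon\to0$, the two sides agree up to the factor $2$ and an arbitrarily small change in the error. For fixed $\varepsilon\le1$, the theorem multiplies by $m$ any single-sample lower bound that scales as $1/\varepsilon$.

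**Corollary 2.** *Let $\delta=0$ and $0<\varepsilon\le1$.*

*(a) For product distributions on $\{0,1\}^d$ and sufficiently small $\alpha$, $n^{\rm weak}=\Omega(md/(\alpha\varepsilon))$.*

*(b) For $\{\mathcal N(\xi,I_d):\|\xi\|_2\le R\}$ with $R\ge64d$, and any fixed $\alpha\in(0,1/4)$, $n^{\rm weak}=\Theta(md\log(R)/\varepsilon)$.*

Repeating the sampler of Ghazi et al. (2023) matches part (a) up to logarithmic factors.

### 3.4 Large Batches

When the batch has more than half as many records as the input, we can describe every achievable output law.

**Theorem 4 (Independence Forces Locality).** *Let $m\le n<2m$ and $\varepsilon>0$, and define $\varepsilon_0$ by $e^{\varepsilon_0}=1+\frac nm(e^\varepsilon-1)$. For a map $p\mapsto\hat p$ from $\Delta_k$ to itself, the following are equivalent.*

1. *Some $\varepsilon$-DP mechanism on $n$ records satisfies $\mathsf M_p=\hat p^{\otimes m}$ for all $p$.*
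2. *Some $\varepsilon_0$-LDP matrix $\mathsf K$ satisfies $\hat p=p\mathsf K$ for all $p$.*

Exact minimax results for LDP matrices therefore transfer to the central model. We give one example, for an $f$-divergence $D_f$.

**Corollary 3.** *In the setting of Theorem 4, let $p_0$ be a public distribution with smallest mass $p_{\min}>0$. Among the mechanisms in item 1 with $\hat p_0=p_0$, the least value of $\sup_pD_f(p\|\hat p)$ is*

$$(1-w)f(0)+wf(1/w),\qquad\text{where } w=\frac{e^{\varepsilon_0}p_{\min}}{e^{\varepsilon_0}p_{\min}+1-p_{\min}}.$$

## 4 Overview of Proofs

Complete proofs are in the Appendix. The upper bounds come from comparing the dummy counts on two neighboring datasets. The lower bounds in Theorem 1 have three steps: we express privacy as a constraint on $p\mapsto\mathsf M_p$, find a short segment on which the output must change, and compare binomial tails along that segment.

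**Lemma 1.** *If $\mathsf M$ is $(\varepsilon,\delta)$-DP on $n$ records, then for all distributions $p,p'$ and events $E$,*

$$\mathsf M_p(E)+\rho\le\big(1+\theta\,\mathsf{TV}(p,p')\big)^n\big(\mathsf M_{p'}(E)+\rho\big).$$

**Lemma 2.** *Let $\alpha\le1/100$ and $\zeta=4\alpha/(k-1)$, and let $\mathsf M$ be an $(m,\alpha)$-sampler for $\Delta_k$.*

*(a) If $\mathsf M$ is joint, there are $p,p'$ and an event $E$ with $\mathsf{TV}(p,p')=6\zeta/m$, $\mathsf M_{p'}(E)\le\zeta$ and $\mathsf M_p(E)\ge3\zeta$.*

*(b) Put $\beta=\zeta$ if $\mathsf M$ is weak, and $\beta=3\zeta/(2m)$ if it is strong. There are $p,p'$ and a symbol $i$ with $\mathsf{TV}(p,p')=4\beta$, $\hat p'(i)\le\beta$ and $\hat p(i)\ge2\beta$.*

**Proposition 2.** *The three lower bounds in Theorem 1 hold.*

*Sketch of Proof.* The joint bound follows directly from the two lemmas. For i.i.d. outputs, the number of copies of $i$ is binomial everywhere on the segment from $p'$ to $p$. At some point of the segment its success probability grows quickly. There, Lemma 1 limits the growth of every tail probability. The most restrictive tail is roughly the farthest one whose probability still exceeds $\rho$, and locating it produces the function $G$. ∎

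The direct-sum theorem rests on the following reduction.

**Proposition 3.** *Let $\mathcal P$ be totally bounded, let $\mathsf M$ be an $\varepsilon$-DP weak $(m,\alpha)$-sampler on $n$ records, and put $L=n(e^\varepsilon-1)$. For all $\eta>0$ and integers $N\ge\max\{n,L^2\}$, there is a $\frac{2L}{mN}$-DP single-sampler on $N$ records with error at most $\alpha+\eta+L/\sqrt N$.*

*Sketch of Proof.* Subsampling makes the output probabilities on a typical dataset close to their averages. We partition the domain and give each cell a weight: the $m$-th root of the probability that all $m$ outputs fall in it. By independence, this weight is close to the mass of the cell under $\hat p$. Taking the root divides the privacy loss by $m$, and normalizing the weights at most doubles it. ∎

## A Appendix

### A.1 Preliminary Results

**Lemma 3 (Binomial Tails).** *Let $B\sim\mathrm{Bin}(m,q)$ with $0<q\le1/4$. Put $\mu=mq$, $w_t=\Pr[B=t]$ and $S_t=\Pr[B\ge t]$. If*

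$$t\,w_t\le A(S_t+\rho)\quad\text{for all }t\in[m],\tag{2}$$

*then $A\gtrsim\mu G(\mu)=\min\{\mu/\rho,\ m,\ \mu\psi(\ell/\mu)\}$.*

*Proof.* Differentiation gives

$$\frac{dw_j}{dq}=\frac{jw_j-(j+1)w_{j+1}}q=\frac{(j-\mu)w_j}{q(1-q)}.$$

Summing over $j\ge t$, we obtain

$$\frac{dS_t}{dq}=\frac{tw_t}q,\qquad tw_t\ge\mathbb E\big[(B-\mu)\mathbf 1\{B\ge t\}\big]\ge(t-\mu)S_t.\tag{3}$$

Note that $A>0$, and let $T=\lceil\mu+2A\rceil$. If $T\le m$, then (3) gives $AS_T\le Tw_T/2$, and so (2) implies

$$Tw_T\le2A\rho.\tag{4}$$

**Case 1: $\mu\le1/2$ and $A\le1/4$.** Here $T=1$ and $w_1=\mu(1-q)^{m-1}\ge\mu/2$. By (4), $\rho>0$ and $A\ge\mu/(4\rho)$.

Outside Case 1, we claim that

$$A\ge\max\{1,\sqrt\mu\}/16.\tag{5}$$

If $\mu\le1/2$, this holds because $A>1/4$. If $\mu>1/2$, the variance of $B$ satisfies $\sigma^2\ge3\mu/4>3/8$. Its fourth central moment is then at most $\sigma^2+3\sigma^4\le6\sigma^4$. Hölder's inequality gives

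$$\mathbb E|B-\mu|\ge\sigma^3/\sqrt{6\sigma^4}\ge\sqrt{\mu/8}.$$

Applying (2) and (3) at $t=\lceil\mu\rceil$, we get $2A\ge\mathbb E(B-\mu)_+\ge\sqrt{\mu/32}$. This proves (5). In particular, in the remaining two cases $T-\mu\le2A+1\le18A$.

**Case 2: (5) holds and $T>m/2$.** Since $\mu\le m/4$, we get $A\ge m/72$.

**Case 3: (5) holds and $T\le m/2$.** Let $\mathrm{kl}$ denote binary relative entropy. The standard estimate for binomial coefficients (Cover and Thomas, 2006, Lemma 17.5.1) gives

$$w_T\ge e^{-m\,\mathrm{kl}(T/m,\,q)}/\sqrt{8T}.$$

For real $t\in[\mu,m/2]$, we have $m\,\mathrm{kl}(t/m,q)\le2\mu h(t/\mu-1)$. Indeed, both sides and their first derivatives vanish at $t=\mu$, and their second derivatives satisfy $\frac1t+\frac1{m-t}\le\frac2t$.

Put $H=\mu h(18A/\mu)$. Then (4) yields $\sqrt{T/8}\,e^{-2H}\le2A\rho$. Hence $\rho>0$ and

$$\ell\le1+2H+\tfrac12\log(32A^2/T).$$

Using $h(u)\ge u^2/(2+u)$, the definition of $T$, and (5), we also have

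$$H\ge\frac{A^2}{2\mu+A}\ge\max\Big\{\frac{A^2}{2T},\frac1{528}\Big\}.$$

Therefore $\ell\le528H+2H+32H=562H$. By (1), $18A/\mu=\psi(H/\mu)\ge\psi(\ell/\mu)/562$. ∎

**Lemma 4 (Discretization).** *Let $\mathcal P$ be totally bounded and $\eta>0$. There are a finite measurable partition $\mathcal C$ and distributions $(\nu_C)_{C\in\mathcal C}$ such that the map $\Pi r=\sum_Cr(C)\nu_C$ satisfies $\mathsf{TV}(p,\Pi p)\le\eta$ for all $p\in\mathcal P$.*

*Proof.* Take a finite $\eta/3$-net $p_1,\dots,p_J$ and let $\nu$ be its average. The densities $dp_j/d\nu$ can be chosen in $[0,J]$, so there is a finite partition on whose cells each of them varies by at most $\eta/3$. Put $\nu_C=\nu(\cdot\mid C)$ if $\nu(C)>0$, and $\nu_C=\nu$ otherwise.

The map $\Pi$ replaces the density of $p_j$ by its cell averages, so $\mathsf{TV}(p_j,\Pi p_j)\le\eta/3$. Since $\Pi$ is a Markov kernel, it does not increase total variation. The triangle inequality completes the proof. ∎

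### A.2 Proof of Lemma 1

Put $F(x)=\mathsf M_x(E)+\rho$ and $\tau=\mathsf{TV}(p,p')$. Since $e^\varepsilon\le1+\theta$ and $\delta=\theta\rho$, privacy gives $F(x)\le(1+\theta)F(x')$ for all neighbors.

Integrate $F$ over all coordinates but one, against any product measure. The resulting function $g$ satisfies $\sup g\le(1+\theta)\inf g$. Hence

$$\int g\,dp\le\int g\,dp'+\tau(\sup g-\inf g)\le(1+\theta\tau)\int g\,dp'.$$

Replacing $p$ by $p'$ in one coordinate at a time proves the lemma. ∎

### A.3 Proof of Lemma 2

For $0<\tau\le1/(k-1)$ and $v\in\{0,1\}^{k-1}$, let $p_v$ give mass $\tau v_i$ to each $i<k$ and the remaining mass to $k$. If $v$ and $v'$ differ in one coordinate, then $\mathsf{TV}(p_v,p_{v'})=\tau$.

Suppose that for each $v$ we have distributions $P_v,Q_v$ on $[k]$ with $\mathsf{TV}(P_v,Q_v)\le\alpha$. The average of $|P_v(i)-Q_v(i)|$ over all $v$ and $i<k$ is at most $2\alpha/(k-1)=\zeta/2$. So there are an index $i$ and vectors $v,v'$ that differ only in $v_i=1$, $v'_i=0$, such that

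$$|P_v(i)-Q_v(i)|+|P_{v'}(i)-Q_{v'}(i)|\le\zeta.\tag{6}$$

In each case below, we take $p=p_v$ and $p'=p_{v'}$.

**Weak samplers.** Let $\tau=4\zeta$, $P_v=p_v$ and $Q_v=\hat p_v$. Then (6) gives $\hat p'(i)\le\zeta$ and $\hat p(i)\ge3\zeta$.

**Joint samplers.** Let $\tau=6\zeta/m$, so that $p_v(k)^m\ge1-24\alpha\ge0.76$ for every $v$. Let $W$ be the first output different from $k$, with $W=k$ if there is none. For any $r\in\Delta_k$ and $i<k$, we have $r^{\otimes m}(W=i)=r(i)\sum_{j=0}^{m-1}r(k)^j$. Thus

$$m\,r(i)\,r(k)^m\le r^{\otimes m}(W=i)\le m\,r(i).\tag{7}$$

Let $P_v$ and $Q_v$ be the laws of $W$ under $p_v^{\otimes m}$ and $\mathsf M_{p_v}$. For the index $i$ in (6), put $E=\{W=i\}$. Then $\mathsf M_{p'}(E)\le\zeta$ and $\mathsf M_p(E)\ge0.76\cdot6\zeta-\zeta\ge3\zeta$.

**Strong samplers.** A strong sampler is joint, so we use the same pair. The upper bound in (7) gives $\hat p(i)\ge3\zeta/m=2\beta$. Accuracy gives $\hat p'(k)^m\ge0.76-\alpha\ge3/4$, so the lower bound in (7) gives $\hat p'(i)\le4\zeta/(3m)\le\beta$. Finally, $\tau=4\beta$. ∎

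### A.4 Proof of Proposition 2

**Joint samplers.** Take the pair from Lemma 2(a). Since

$$2\zeta\le\mathsf{TV}(\mathsf M_p,\mathsf M_{p'})\le n\,\mathsf{TV}(p,p')=6n\zeta/m,$$

we have $n\ge m/3$. Lemma 1 gives

$$\frac{6n\theta\zeta}m\ge\log\frac{3\zeta+\rho}{\zeta+\rho}\ge\frac{2\zeta}{3\zeta+\rho}.$$

Because $\zeta\le8\alpha/k$, it follows that $n\ge\frac m{75\theta}\min\{1/\rho,k/\alpha\}$.

**Weak and strong samplers.** Put $\lambda=m\alpha/k$ in the weak case and $\lambda=\alpha/k$ in the strong case. Take $p,p',i,\beta$ from Lemma 2(b). In both cases, $m\beta\le12\lambda$ and $\beta\le0.06$.

For $s\in[0,1]$, let $p_s=(1-s)p'+sp$ and $\phi(s)=\hat p_s(i)$. Every output probability under $\mathsf M_{p_s}$ is a polynomial in $s$ of degree at most $n$. This applies to $\phi$, the probability that the first output is $i$. It also applies to $\phi^m$, the probability that all outputs are $i$. As $\phi$ is not constant, $n\ge m$.

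Let $s_1$ be the first point at which $\phi=2\beta$, and let $s_0$ be the last point before $s_1$ at which $\phi=\beta$. By the mean value theorem, some $s^*\in(s_0,s_1)$ satisfies $\phi'(s^*)\ge\beta$. Put $q=\phi(s^*)$, which lies in $[\beta,2\beta]$.

Fix $t\in[m]$, and let $F(s)$ be the probability under $\mathsf M_{p_s}$ that $i$ appears at least $t$ times. By independence, $F(s)=\Pr[\mathrm{Bin}(m,\phi(s))\ge t]$. Since $\mathsf{TV}(p_s,p_{s'})=4\beta|s-s'|$, Lemma 1 implies

$$F'(s^*)\le4n\theta\beta\,(F(s^*)+\rho).$$

In the notation of Lemma 3, $F(s^*)=S_t$. By (3), $F'(s^*)=\phi'(s^*)\,tw_t/q\ge\beta\,tw_t/q$. Hence (2) holds with $A=4n\theta q$, and Lemma 3 gives

$$n\gtrsim\frac m\theta\,G(mq).$$

Finally, $G$ is nonincreasing and $mq\le24\lambda$. By (1), $G(mq)\ge G(24\lambda)\ge G(\lambda)/24$. ∎

### A.5 Proof of Theorem 2

**Accuracy.** With $\pi^{\rm mul}_\gamma$, the algorithm is equivalent to selecting $m$ distinct records in random order and replacing each one, independently with probability $\gamma$, by a uniform symbol. On i.i.d. input, the outputs are therefore i.i.d. from $(1-\gamma)p+\gamma\,\mathrm{Unif}([k])$. The marginal error is at most $\gamma$, and the joint error is at most $m\gamma$.

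With $\pi^{\rm geo}$, the normalizing sum is at most $(1-\alpha/k)^{-k}$, so $\Pr[Z=0]\ge1-\alpha$. Given $Z=0$, the output law is exactly $p^{\otimes m}$.

**Reduction to counts.** Let $x,x'$ differ only at index $j$, where $x_j=a$ and $x'_j=b$. On input $x$, define $V=Z+e_a$ if index $j$ is selected, and $V=Z$ otherwise. Given $V$, the other selected indices form a uniform subset of $[n]\setminus\{j\}$ of size $m-|V|$. The output is thus obtained from $V$ by a randomized map that does not depend on the $j$-th record.

The law of $V$ on $\mathcal Z$ is

$$\pi_a(z)=\pi(z)\Big(1-\frac{m-|z|}n\Big)+\pi(z-e_a)\,\frac{m-|z|+1}n,\tag{8}$$

where the second term is zero if $z_a=0$. On input $x'$, the corresponding law is $\pi_b$. It suffices to prove that for every $E\subseteq\mathcal Z$,

$$\pi_a(E)-\pi_b(E)\le(e^\varepsilon-1)\pi_b(E)+\delta.\tag{9}$$

Index $j$ is selected with probability at most $m/n$, so (9) holds whenever $n\ge m/\delta=m/(\theta\rho)$. This covers the term $1/\rho$ in both parts. For the other terms, we use that $\pi_b\ge\pi/2$, which follows from $n\ge2m$.

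**Part (a).** Put $\lambda=m\gamma/k$. For the multinomial distribution, the second term in (8) equals $u\,z_a\pi(z)$, where

$$u=\frac{(1-\gamma)k}{\gamma n}\le\frac m{n\lambda}.$$

Let $D=Z_a-Z_b$. For any $t>0$,

$$\pi_a(E)-\pi_b(E)=u\,\mathbb E\big[D\,\mathbf 1\{Z\in E\}\big]\le u\big(2t\,\pi_b(E)+\mathbb E(D-t)_+\big).\tag{10}$$

Choose $t=\min\{m,2\lambda\psi(\ell/\lambda)\}$. We claim that $\mathbb E(D-t)_+\le t\rho$. If $t=m$, the left side is zero. Otherwise, note that $D$ is a sum of $m$ independent mean-zero variables in $\{-1,0,1\}$, with total variance $2\lambda$. Bennett's inequality and the convexity of $h$ give $\Pr[D\ge ct]\le e^{-2c\ell}$ for all $c\ge1$. Integrating over $c$ yields $\mathbb E(D-t)_+\le te^{-2\ell}/(2\ell)\le t\rho$.

If $n\ge\frac{8m}\theta\min\{m/\lambda,\psi(\ell/\lambda)\}$, then $2ut\le\theta/2$. The right side of (10) is then at most

$$\tfrac\theta2\big(\pi_b(E)+\rho\big)\le(e^\varepsilon-1)\pi_b(E)+\delta.$$

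**Part (b).** For the geometric distribution, the second term in (8) is at most $\frac{mk}{n\alpha}\pi(z)$. If $n\ge2mk/(\alpha\theta)$, then

$$\pi_a(E)-\pi_b(E)\le\frac{2mk}{n\alpha}\,\pi_b(E)\le\theta\,\pi_b(E),$$

which implies (9). ∎

### A.6 Proofs of Theorem 1 and Corollary 1

Proposition 2 gives the lower bounds in Theorem 1. Theorem 2 gives the upper bounds, with $\gamma=\alpha$ for the weak task and $\gamma=\alpha/m$ for the strong task.

In Corollary 1, we have $\theta\asymp\varepsilon$. If $\delta=0$, then $G(\lambda)=m/\lambda$. If $0<\delta\le\varepsilon\alpha/k$, then $\rho\le\alpha/k\le\lambda$ for both relevant values of $\lambda$. By (1),

$$\psi(\ell/\lambda)\le\psi(\ell/\rho)\lesssim\frac{\ell/\rho}{\log(\ell/\rho)}\lesssim\frac1\rho.$$

The term $1/\rho$ can therefore be dropped from each minimum. Substituting (1) gives the table. ∎

### A.7 Proof of Proposition 1

Suppose that $\mathcal P$ is totally bounded. Apply Fact 2 to a finite $\eta$-net and draw one point from the selected distribution. This is a pure-DP single-sampler with error at most $5\eta$.

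For the converse, fix $\alpha>0$. Let $\mathsf M$ be a pure-DP single-sampler on $n$ records with error $\alpha$. Let $\mathsf M'$ be another one with error $\alpha/n$. Let $\nu$ and $\nu'$ be their output laws on arbitrary fixed datasets. By pure DP, there is a finite constant $c$ such that $\mathsf M_x\le c\nu$ and $\mathsf M'_{x'}\le c\nu'$ for all datasets $x,x'$.

For $p\in\mathcal P$, put $\tilde p=\mathsf M'_p$. Then $\tilde p\le c\nu'$ and $\mathsf{TV}(\tilde p^{\otimes n},p^{\otimes n})\le\alpha$. Hence $\mathsf{TV}(\mathsf M_{\tilde p},p)\le2\alpha$.

Write $\omega=(\nu')^{\otimes n}$. The measure $\omega(dx)\mathsf M_x(dy)$ has a density $\kappa(x,y)\le c$ with respect to $\omega\otimes\nu$. The integral operator from $L^2(\omega)$ to $L^2(\nu)$ with kernel $\kappa$ is Hilbert–Schmidt, and therefore compact. It maps the density of $\tilde p^{\otimes n}$, which is bounded by $c^n$, to the density of $\mathsf M_{\tilde p}$.

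It follows that $\{\mathsf M_{\tilde p}:p\in\mathcal P\}$ is totally bounded in $L^2(\nu)$, and hence in total variation. So $\mathcal P$ has a finite cover of radius $3\alpha$, for every $\alpha>0$. ∎

### A.8 Proof of Proposition 3

Let $\overline{\mathsf M}$ run $\mathsf M$ on $n$ records drawn without replacement from $N$ records. Then $\overline{\mathsf M}_p=\hat p^{\otimes m}$ for $p\in\mathcal P$. By Fact 1, for all neighbors $x,x'$,

$$\overline{\mathsf M}_x\le(1+L/N)\,\overline{\mathsf M}_{x'}.\tag{11}$$

Take $\mathcal C$, $\nu_C$ and $\Pi$ from Lemma 4, and define

$$a_x(C)=\overline{\mathsf M}_x(C\times\dots\times C)^{1/m}.$$

The new sampler chooses a cell $C$ with probability proportional to $a_x(C)$ and returns a draw from $\nu_C$.

Fix $p\in\mathcal P$. By (11), each weight is either zero for all $x$ or positive for all $x$. It is positive exactly when $\hat p(C)>0$. In particular, the sampler is well defined.

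**Privacy.** By (11), replacing one record changes each weight by a factor of at most $e^{L/(mN)}$. The same holds for the sum of the weights. The sampler is therefore $\frac{2L}{mN}$-DP.

**Accuracy.** Let $X\sim p^{\otimes N}$. For a cell with $\hat p(C)>0$, put $U(x)=\overline{\mathsf M}_x(C^m)/\hat p(C)^m$. This function is bounded, and $\mathbb EU(X)=1$ because the outputs are i.i.d. By (11), $|U(x)-U(x')|\le(L/N)U(x)$ for neighbors. The Efron–Stein inequality gives

$$\operatorname{Var}U\le\frac N2\cdot\frac{L^2}{N^2}\,\mathbb EU^2=\frac{L^2}{2N}(1+\operatorname{Var}U).$$

Since $N\ge L^2$, we get $\operatorname{Var}U\le L^2/N$. Now $a_X(C)=\hat p(C)U^{1/m}$ and $|U^{1/m}-1|\le|U-1|$. Summing over the cells gives

$$\mathbb E\sum_C|a_X(C)-\hat p(C)|\le L/\sqrt N.$$

For any nonzero vector $a\ge0$ and probability vector $r$, we have $\mathsf{TV}(a/\|a\|_1,r)\le\|a-r\|_1$. Thus the output law is within $L/\sqrt N$ of $\Pi\hat p$. Finally, $\mathsf{TV}(\Pi\hat p,\Pi p)\le\alpha$ and $\mathsf{TV}(\Pi p,p)\le\eta$. ∎

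### A.9 Proofs of Theorem 3 and Corollary 2

*Theorem 3.* Suppose that $n$ records suffice for single-sampling at privacy level $\varepsilon$. By Fact 1, $\lceil n(e^\varepsilon-1)/(e^{\varepsilon'}-1)\rceil$ records suffice at any level $\varepsilon'\in(0,\varepsilon]$. Hence

$$\limsup_{\varepsilon'\to0}\,(e^{\varepsilon'}-1)\,n_1(\alpha,\varepsilon')\le n(e^\varepsilon-1).$$

Taking the infimum on the right shows that $\Lambda(\alpha)$ is the stated limit.

The upper bound on $n^{\rm weak}$ follows by running a single-sampler on $m$ disjoint blocks. For the lower bound, apply Proposition 3 with $n=n^{\rm weak}$ and $\eta=(\alpha'-\alpha)/2$. For all large $N$ the resulting error is at most $\alpha'$, so

$$\Lambda(\alpha')\le\lim_{N\to\infty}N\big(e^{2L/(mN)}-1\big)=\frac{2n(e^\varepsilon-1)}m.\qquad∎$$

*Corollary 2.* Both classes are totally bounded.

(a) Raskhodnikova et al. (2021) prove that single-sampling of product distributions on $\{0,1\}^d$ needs $\Omega(d/(\alpha\varepsilon))$ records, for all sufficiently small $\alpha$ and all $\varepsilon\in(0,1]$. Hence $\Lambda(2\alpha)=\Omega(d/\alpha)$, and Theorem 3 applies.

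(b) We use a standard packing argument. By comparing volumes, there are $J\ge(R/(4\sqrt d))^d$ admissible means at pairwise distances greater than $4\sqrt d$. Let $p_j$ be the corresponding Gaussians. The balls $B_j$ of radius $2\sqrt d$ around these means are disjoint, and $p_j(B_j)\ge3/4$ by Markov's inequality.

For a single-sampler with error $1/4$, Lemma 1 gives $1/2\le\hat p_j(B_j)\le e^{n\theta}\hat p_1(B_j)$. Summing over $j$, we obtain

$$n\theta\ge\log(J/2)\ge d\log\frac R{8\sqrt d}\ge\frac d2\log R.$$

Thus $\Lambda(1/4)\ge\frac d2\log R$, and Theorem 3 gives the lower bound.

The class has an $\eta$-net of size at most $(3R/\eta)^d$. Fact 2 with $\eta=\alpha/5$ gives $n_1=O(d\log(R)/\varepsilon)$ for fixed $\alpha$, and repetition gives the upper bound. ∎

### A.10 Proofs of Theorem 4 and Corollary 3

*Theorem 4.* Assume item 1 and fix $y\in[k]$. Both $\hat p(y)$ and $\hat p(y)^m=\mathsf M_p(y,\dots,y)$ are polynomials of degree at most $n$ in $p(1),\dots,p(k-1)$. Since $n<2m$, the first has degree at most one. Hence $\hat p=p\mathsf K$, where the $a$-th row of $\mathsf K$ is the image of $e_a$.

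For $a\ne b$, apply Lemma 1 with $p'=e_b$, $p=(1-\tau)e_b+\tau e_a$, and the event that all outputs equal $y$. Taking $m$-th roots gives

$$\mathsf K_{by}+\tau(\mathsf K_{ay}-\mathsf K_{by})\le(1+\theta\tau)^{n/m}\,\mathsf K_{by}.$$

The two sides agree at $\tau=0$. Comparing their derivatives there yields $\mathsf K_{ay}\le(1+n\theta/m)\mathsf K_{by}=e^{\varepsilon_0}\mathsf K_{by}$.

Conversely, assume item 2. Applying $\mathsf K$ independently to each of $m$ records is $\varepsilon_0$-DP. By Fact 1, doing so on $m$ records drawn without replacement from $n$ is $\varepsilon$-DP. The output law is $(p\mathsf K)^{\otimes m}$. ∎

*Corollary 3.* By Theorem 4, the problem is to minimize $\sup_pD_f(p\|p\mathsf K)$ over $\varepsilon_0$-LDP matrices with $p_0\mathsf K=p_0$. Zamanlooy et al. (2025, Theorems 1 and 2) show that this minimum is attained and equals $(1-w)f(0)+wf(1/w)$. ∎
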